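# Conditional diffusion models with Lipschitz scores sample the posterior from pure noise in infinite dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based diffusion models (SDMs) are used to sample the posteriors of Bayesian inverse problems posed on function spaces. For non-Gaussian priors, the guarantee of Baldassari et al. starts the reverse SDE from the noised posterior, which is unknown. In practice the sampler starts from the invariant Gaussian measure, and the two laws can be mutually singular at every horizon $T$. Entropy arguments then give no information, and Grönwall bounds grow with $T$. We prove that the sampler converges nevertheless. If the posterior has an exponential moment and its score is Lipschitz uniformly for large times, with any constant, then all finite-dimensional marginals and all moments converge as $T\to\infty$. Under an additional tail or stability condition, the convergence holds in the Hilbert space and survives reweighting by any positive, bounded, continuous likelihood. The score may blow up at small times, so noiseless linear observations are covered. We determine the optimal exponential rate in terms of the smoothness of the posterior. We also show that a Lipschitz constant growing arbitrarily slowly in time can destroy convergence.

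## 1 Introduction

In many inverse problems the unknown is a function, such as a coefficient of a partial differential equation, and the data do not determine it. The Bayesian solution is a probability measure on a function space, the posterior [2]. Estimates and error bars are computed from samples of this measure, and guarantees for a sampler should not deteriorate when the grid is refined.

Score-based diffusion models [3] add Gaussian noise to the unknown up to a time $T$ and then reverse the noising dynamics. Baldassari, Siahkoohi, Garnier, Sølna and de Hoop [1] defined the conditional score on a Hilbert space. Their main result states that the reverse SDE ends at the posterior, provided that the second moment of the score is bounded uniformly in time and that the SDE *starts from the noised posterior*. They treat the start from the invariant measure $\mathcal N(0,C)$ only for Gaussian priors, mode by mode.

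In finite dimensions the change of initial law is harmless, since the two laws approach each other in total variation. This fails in infinite dimensions. For the posterior $\mathcal N(0,2C)$, the noised law is $\mathcal N(0,(1+e^{-T})C)$, which is singular to $\mathcal N(0,C)$ for every $T$ by the Feldman–Hájek theorem. The sampler then starts in a set that the forward process visits at time $T$ with probability zero.

In this work we prove that *the conditional reverse SDE started from $\mathcal N(0,C)$ converges to the posterior*, without absolute continuity or contraction. Instead of comparing trajectories, we express the Laplace transform of the output through the score at the single time $T$. The Lipschitz constant is therefore used once and does not accumulate along the path.

**Related works.** Pidstrigach et al. [4] introduced the infinite-dimensional framework. They proved uniqueness under a manifold-type support condition, or for a regular density with respect to a Gaussian measure. Their Wasserstein bound for Lipschitz scores is dimension-free, but it carries a Grönwall factor exponential in $T$ and does not yield convergence for a general Lipschitz constant; see also [5]. Greco [7] obtains entropy bounds for targets with finite entropy relative to $\mathcal N(0,C)$. Strasman et al. [8] prove forgetting of the initial law in $\mathbb R^d$, with constants depending on $d$. Representations of the conditional score are given in [9, 10].

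The closest result is due to Wang and Wang [6]. They remove the Grönwall factor for targets $e^{h}\mathcal N(0,K)$, where $K$ commutes with $C$, both $KC^{-1}$ and $CK^{-1}$ are bounded, and $h$ has bounded first and second derivatives in suitable norms. On that class their rate is faster than ours, and they also treat time discretization. Our theorem needs no Gaussian reference, no comparison of covariances and no derivatives of the density.

Three known ideas enter the proofs. The denoiser determines the conditional cumulants [12, 13]. The reverse process is a mixture of Brownian bridges, as in stochastic localization [14]. Finally, we split a perturbation into a part absorbed by the noise and a small remainder, in the spirit of the asymptotic strong Feller property of Hairer and Mattingly [11].

**Main contributions.**

- We construct the conditional score at every point and prove that the reverse SDE has a unique strong solution from *every* initial condition, with an explicit output law. The uniform moment bound of [1] is not needed (Section 3).
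- For Gaussian posteriors with a given covariance, we show that convergence for all means is *equivalent* to a bounded Lipschitz constant at large times. Arbitrarily slow growth can cause divergence, even under the assumption of [1] (Section 4).
- We prove convergence from $\mathcal N(0,C)$ for *general posteriors and any bounded Lipschitz constant*, with the optimal exponent (Section 5).
- We verify the hypotheses for a class strictly larger than that of [1, Proposition 3]. It includes interacting modes, nonlinear forward maps and noiseless linear data (Section 6).

## 2 Background

Let $H$ be a separable, infinite-dimensional Hilbert space. Let $C$ be a trace class covariance operator with orthonormal eigenbasis $(v_j)$ and eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. We write $x_j=\langle x,v_j\rangle$ and $\pi(g)=\int g\,d\pi$. Throughout, $\xi\sim\mathcal N(0,C)$ is independent of all other variables. The Cameron–Martin norm
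$$|w|_C=\sup\{\langle e,w\rangle:\|C^{1/2}e\|\le1\}$$
is lower semicontinuous on $H$. Its balls $\mathbb B_\rho=\{|w|_C\le\rho\}$ are compact and convex, and their union is dense. Appendix A lists the standard results that we use.

Fix an observed value $y$, and let $\nu$ be the law of $X_0$ given $Y=y$. The forward SDE, the conditional score and the reverse SDE of [1] are
$$dX_t=-\tfrac12X_t\,dt+\sqrt C\,dW_t,\tag{1}$$
$$S(t,x,y)=-(1-e^{-t})^{-1}\big(x-e^{-t/2}\,\mathbb E[X_0\mid Y=y,X_t=x]\big),\tag{2}$$
$$dZ_t=\tfrac12Z_t\,dt+S(T-t,Z_t,y)\,dt+\sqrt C\,dW_t.\tag{3}$$
Proposition 2 of [1] states that $Z_T\sim\nu$ when $Z_0\sim X_T\mid Y=y$ and
$$\sup_{t\le T}\mathbb E\big[\|S(t,X_t,y)\|^2\mid Y=y\big]<\infty.\tag{4}$$

It is convenient to use the noise level $r=e^t-1$. Then $U_r=e^{t/2}X_t$ equals $X_0+\bar W_r$, where $\bar W$ is a Wiener process with covariance $C$. The *denoiser* of a law $\pi$ is $D^\pi_r(u)=\mathbb E[X\mid X+\sqrt r\,\xi=u]$, where $X\sim\pi$. In these terms,
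$$S(t,x,y)=\frac{\sqrt{1+r}}{r}\big(D^\nu_r(u)-u\big),\qquad u=\sqrt{1+r}\,x.\tag{5}$$
Hence the score is Lipschitz uniformly in $t\ge\log2$ exactly when the denoiser is Lipschitz uniformly in $r\ge1$.

## 3 The conditional score at every point

Formula (2) defines the score only almost everywhere, which is not enough for a singular initial law. The noised laws have full support, so a continuous version is unique when it exists.

**Assumption 1.** *We have $\nu=f\mu$, where $f:H\to(0,\infty)$ is bounded and continuous, and $\mu$ is a probability measure with $\int e^{a\|x\|}d\mu<\infty$ for some $a>0$. The denoiser $D_r=D_r^\mu$ has a version that is continuous on $(0,\infty)\times H$. Its Lipschitz constant $L_r$ in $u$ is locally bounded in $r\in(0,\infty)$.*

With $f=1$, this is a condition on the conditional score. When $\mu$ is the prior and $f$ the normalized likelihood, the Lipschitz condition concerns only the unconditional score. No bound is required as $t\to0$.

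**Lemma 1.** *Under Assumption 1, the law of $X\sim\mu$ given $X+\sqrt r\xi=u$ has a unique version $\kappa_r(u)$ that is weakly continuous in $(r,u)$. For all $r>0$ and $u,h\in H$,*
$$\log\kappa_r(u)\big(e^{\langle h,\cdot\rangle}\big)=\int_0^1\langle h,D_r(u+\theta rCh)\rangle\,d\theta.\tag{6}$$
*The measure $\kappa_r(u)$ has mean $D_r(u)$ and covariance at most $L_rrC$.*

**Definition 1.** *Set $\kappa_r^\nu(u)=f\,\kappa_r(u)/\kappa_r(u)(f)$. The conditional score is given by (5), with $D_r^\nu(u)$ the mean of $\kappa^\nu_r(u)$.*

By Bayes' formula, this is a version of (2). It is continuous, because $\kappa^\nu_r(u)$ is weakly continuous and has locally bounded second moments.

**Theorem 1.** *Under Assumption 1, equation (3) has a pathwise unique strong solution on $[0,T)$ for every initial condition independent of $W$. The solution extends continuously to $T$. Given $Z_0=z$, the law of $Z_T$ is $\kappa^\nu_{e^T-1}(e^{T/2}z)$. In particular, $Z_0\sim X_T\mid Y=y$ gives $Z_T\sim\nu$.*

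*Proof.* Lemma 1 and Theorem 1 are proved in Appendix B. ∎

From now on, $Q_T$ denotes the law of $Z_T$ when $Z_0\sim\mathcal N(0,C)$. By Theorem 1,
$$Q_T=\mathbb E\,\kappa_r^\nu\big(\sqrt{1+r}\,\xi\big),\qquad r=e^T-1.\tag{7}$$

## 4 Sampling from the invariant measure for a Gaussian posterior

The Gaussian case shows which hypothesis is needed at large times. Let $\nu=\mu=\mathcal N(m,K)$, where $K$ need not commute with $C$. Suppose that there are bounded operators $M_r$, strongly continuous in $r>0$, such that
$$M_r(K+rC)=K.\tag{8}$$
Then $X_0-M_rU_r$ is independent of $U_r$ under the posterior. Assumption 1 therefore holds with $L_r=\|M_r\|$, and
$$\kappa_r(u)=\mathcal N\big(m+M_r(u-m),\ rM_rC\big).\tag{9}$$
In particular, $Q_T$ is Gaussian with mean $m-M_rm$.

**Proposition 1.** *For a fixed $K$ satisfying (8), the following are equivalent:*

1. *$\sup_{r\ge1}L_r<\infty$.*
2. *$W_2(Q_T,\nu)\to0$ for every $m\in H$.*
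3. *$Q_T$ has a weak limit for every $m\in H$.*

The next result shows that no growth of the Lipschitz constant can be allowed, and that (4) does not imply convergence.

**Proposition 2.** *Suppose that $\sup_j\lambda_j/\lambda_{j+1}<\infty$. Let $\ell:(0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. There are a Gaussian prior and a noisy scalar linear observation such that, for every $y$:*

- *$S(t,\cdot,y)$ is $\ell(t)$-Lipschitz for all $t>0$;*
- *(4) holds for every $T$;*
- *the mean of $Q_T$ is unbounded as $T\to\infty$, and $Q_T$ has no weak limit.*

*Proof.* Both propositions rest on the uniform boundedness principle. See Appendix C. ∎

## 5 Convergence for a general class of posterior measures

We now show that the condition found in Section 4 remains sufficient without Gaussian structure.

**Assumption 2.** $L:=\sup_{r\ge1}L_r<\infty$.

Coupling the initial laws and applying Grönwall's lemma gives a bound of order $e^{(L-1)T}$, which does not vanish if $L\ge1$. This regime cannot be avoided. A Gaussian law with independent modes of variances $k_j$ and $\lambda_j/k_j\to0$ already has $L_r=1$ for all $r$.

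For convergence in the topology of $H$, we use either one of two conditions.

**(T1)** There are $c\ge1$ and a trace class operator $K\ge0$ such that $\mu(e^{\langle h,\cdot\rangle})\le c\,e^{\langle Kh,h\rangle/2}$ for all $h\in H$. Moreover,
$$\sum_j\big(\mu(x_j^2)+\lambda_j\big)\log(2+1/\lambda_j)<\infty.$$

**(T2)** There is $L'$ such that $W_1(\kappa_r(u),\kappa_r(u'))\le L'\|u-u'\|$ for all $r\ge1$ and $u,u'\in H$.

Rates depend on how well Cameron–Martin balls approximate $\mu$. Set
$$\Delta(\rho)=\Big(\int\operatorname{dist}(x,\mathbb B_\rho)^4\,d\mu(x)\Big)^{1/4}.$$
By dominated convergence, $\Delta(\rho)\to0$ as $\rho\to\infty$. For $\beta\in(0,1)$, consider the smoothness condition
$$\Delta(\rho)\le c\,\rho^{-\beta}\quad\text{for all }\rho>0.\tag{10}$$
We write $d_{BL}(\pi,\pi')$ for the supremum of $|\pi(g)-\pi'(g)|$ over 1-Lipschitz functions $g$ with $|g|\le1$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $T\to\infty$.*

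1. *If $f=1$, every finite-dimensional marginal of $Q_T$ converges weakly to that of $\nu$. For every integer $k\ge1$,*
$$E_k(T):=\sup_{\|h\|\le1}\Big|\int\langle h,x\rangle^k\,d(Q_T-\nu)(x)\Big|\longrightarrow0.$$
*Under (10), $E_1(T)=O(e^{-\beta T/2})$ and $E_k(T)=O(T^{2k}e^{-\beta T/2})$.*
2. *For every $f$, either (T1) or (T2) implies $Q_T\to\nu$ weakly as measures on $H$. If (T1) holds and $\inf f>0$, then $W_2(Q_T,\nu)\to0$.*
3. *If (T2) and (10) hold and $f$ is Lipschitz, then $d_{BL}(Q_T,\nu)=O(e^{-\beta T/2})$.*

In part 1, the cases $k=1,2$ give convergence of the mean in norm and of the covariance in operator norm. The main step is the following lemma.

**Lemma 2.** *Let Assumption 1 hold. Let $\mathcal G$ be a family of functions that is bounded in $L^8(\mu)$. Suppose that, for some $b$ and all $g\in\mathcal G$, the function $F_r(u)=\kappa_r(u)(g)$ is well defined and satisfies*
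$$|F_r(u)-F_r(u')|\le b\,\|u-u'\|\,e^{a\|u-u'\|/8}\big(1+|F_r(u)|\big)\tag{11}$$
*for all $r\ge1$ and $u,u'\in H$. Then*
$$\varepsilon(r):=\sup_{g\in\mathcal G}\mathbb E\big|F_r(\sqrt{1+r}\,\xi)-\mu(g)\big|$$
*is bounded on $[1,\infty)$ and tends to zero. Under (10), $\varepsilon(r)=O(r^{-\beta/2})$.*

*Proof.* Lemma 2 follows from a recursion for the variance of $F_r(U_r)$ when the noise level doubles. By (6) and Assumption 2, it applies to $g=e^{\langle h,\cdot\rangle}$ for small $h$, and this leads to Theorem 2. See Appendix D. ∎

**Remark 1.** Suppose that $N=\|C^{-\alpha/2}x\|$ has all moments under $\mu$, for some $\alpha\in(0,1/2)$. Keeping the modes with $\lambda_j\ge(N/\rho)^{2/(1-\alpha)}$ gives $\operatorname{dist}(x,\mathbb B_\rho)\le N(N/\rho)^{\alpha/(1-\alpha)}$. Thus (10) holds with $\beta=\alpha/(1-\alpha)$.

The exponent in Theorem 2 is optimal for every noise covariance.

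**Proposition 3.** *For every $C$ and every $\beta\in(0,1)$, there is $\nu=\mu$ satisfying Assumptions 1 and 2, (T2) and (10), such that*
$$\limsup_{T\to\infty}\,e^{\beta T/2}\min\{E_1(T),\,d_{BL}(Q_T,\nu)\}>0.$$

In practice the score is learned under the forward law. By [1, Proposition 4], the excess denoising loss is the mean square score error. The next result shows that this loss also controls a sampler with a singular initial law.

**Proposition 4.** *Let Assumption 1 hold with $f=1$, and fix $0<\delta<T$. Let $s_k(t,x)$ be measurable and Lipschitz in $x$, uniformly in $k$ and $t\in[\delta,T]$. Suppose that*
$$\int_\delta^T\mathbb E\big[\|s_k(t,X_t)-S(t,X_t,y)\|^2\mid Y=y\big]\,dt\longrightarrow0.$$
*Let $Z^k$ solve (3) with $s_k$ in place of $S$, using the same noise and the same $Z_0\sim\mathcal N(0,C)$ as $Z$. Then $\sup_{t\le T-\delta}\|Z^k_t-Z_t\|\to0$ almost surely.*

*Proof.* Propositions 3 and 4 are proved in Appendix D. ∎

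## 6 Examples

**Proposition 5.** *The following measures $\mu$ satisfy Assumptions 1 and 2 and condition (T2). For both, $W_2(Q_T,\nu)\to0$ whenever $\inf f>0$.*

1. *The modes $x_j$ are independent with laws proportional to $\psi_j\pi_j$, and $\int e^{a\|x\|}d\mu<\infty$ for some $a>0$. Each $\pi_j$ is log-concave, possibly a point mass, and $0<\sup\psi_j\le b\inf\psi_j$ with $b$ independent of $j$.*
2. *$\mu$ is the law of $X\sim\mathcal N(m,C_\mu)$ given $AX+B=y$. Here $C_\mu$ is diagonal in $(v_j)$, the map $A:H\to\mathbb R^n$ is bounded and linear, $B\sim\mathcal N(0,C_B)$ is independent of $X$, and $AC_\mu A^*+C_B$ is invertible. The case $C_B=0$ is allowed.*

*Proof.* See Appendix E. ∎

**The separable class of [1].** In [1, Proposition 3], the posterior is a diagonal Gaussian measure $\bigotimes\pi_j$ reweighted by $\prod\psi_j$, with the $\psi_j$ uniformly bounded above and below. It has an exponential moment, since for small $s>0$
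$$\int e^{s\|x\|^2}d\mu\le\prod_j\Big(1+b\big(\pi_j(e^{sx_j^2})-1\big)\Big)<\infty.$$
It therefore falls under case 1. We do not need the Lipschitz condition on $\psi_j$, the bound on the ratios of noise variances to posterior variances, or absolute continuity of the infinite product. We obtain the conclusion of [1], together with pathwise uniqueness and $W_2$ convergence from $\mathcal N(0,C)$.

**Interacting priors and nonlinear data.** Let the prior be proportional to $e^{-\Phi}\mu$, with $\mu$ as in case 1 and $\Phi$ continuous and bounded below. Gaussian, uniform and Laplace series priors are included. Let $Y=G(X_0)+B$, with $G:H\to\mathbb R^n$ continuous and $B$ an independent nondegenerate Gaussian vector. Then $Q_T\to\nu$ for every $y$. If $\Phi$ and $G$ are Lipschitz and (10) holds, the error in $d_{BL}$ is $O(e^{-\beta T/2})$.

**Noiseless data.** For the prior proportional to $e^{-\Phi}\mathcal N(m,C_\mu)$ and the data $Y=AX_0$, use case 2 with $f\propto e^{-\Phi}$. The sampler converges, although (4) already fails in this setting for $\Phi=0$ [1, Section 4].

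## 7 Conclusions

A uniformly Lipschitz score lets the conditional reverse SDE recover the posterior from pure noise, even when the initial law is singular to the noised posterior. The size of the Lipschitz constant affects neither convergence nor the exponent, but its boundedness cannot be dropped.

The results concern continuous time, and the statement for learned scores is qualitative. Our hypotheses do not follow from (4); Proposition 2 shows that (4) alone cannot give convergence. We do not know whether the exponential moment can be removed.

## Appendix A. Standard tools

**Cameron–Martin formula** [15]. If $\theta=|w|_C/\sqrt r<\infty$, then $\mathcal N(w,rC)$ has density $\varrho=e^{\theta N-\theta^2/2}$ with respect to $\mathcal N(0,rC)$. Here $N$ is standard normal under the latter measure, so $\mathbb E\varrho^p=e^{p(p-1)\theta^2/2}$. For $w=rCh$, we have $\theta N=\langle h,\cdot\rangle$.

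**Gebelein's inequality.** Let $\xi'=\rho\xi+\sqrt{1-\rho^2}\,\xi''$, where $\xi''$ is an independent copy of $\xi$ and $\rho\in[0,1]$. For square integrable $\varphi,\psi$,
$$\operatorname{Cov}(\varphi(\xi),\psi(\xi'))\le\rho\sqrt{\operatorname{Var}\varphi(\xi)\operatorname{Var}\psi(\xi')}.$$
This is the spectral gap of the Ornstein–Uhlenbeck semigroup [15].

**Transport and Fisher information** [16]. On $\mathbb R$, let $p\propto\psi(x)e^{-(x-u)^2/2s}\pi(dx)$, with $\pi$ log-concave and $\sup\psi\le b\inf\psi$. The Bakry–Émery and Holley–Stroock theorems give a logarithmic Sobolev inequality with constant $bs$. With the Otto–Villani theorem, this yields
$$W_2(p',p)^2\le(bs)^2\int\Big|\partial_x\log\frac{dp'}{dp}\Big|^2dp'.\tag{12}$$

**Other facts.**

- For nonnegative operators, $P^2\le P'^2$ implies $P\le P'$ (Löwner–Heinz).
- A polynomial $p$ of degree at most $n$ satisfies $\sup|p'|\le2n^2\sup|p|$ on $[-\frac12,\frac12]$ (Markov).
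- Weak existence and pathwise uniqueness imply strong existence and uniqueness in law (Yamada–Watanabe [17]).

## Appendix B. Proofs of Section 3

### B.1 Proof of Lemma 1

Fix $r$. Let $U=X+\sqrt r\xi$, and let $\kappa$ be a regular conditional law of $X$ given $U$. By the Cameron–Martin formula, the law of $(X,U-rCh)$ has density $\exp(\langle h,x-u\rangle-r\langle Ch,h\rangle/2)$ with respect to that of $(X,U)$. Computing the law of $X$ given $U-rCh=u$ in two ways gives, for almost every $u$,
$$\kappa(u+rCh)=\frac{e^{\langle h,\cdot\rangle}\,\kappa(u)}{\kappa(u)(e^{\langle h,\cdot\rangle})},\tag{13}$$
with a finite denominator. The laws of $U$ and $U-rCh$ are equivalent. Hence the left side has mean $D_r(u+rCh)$ for almost every $u$.

Let $H_0$ be the rational span of the $v_j$. For $u$ in a set of full measure, which is dense, these statements hold for all $h\in H_0$. For such $u$ and $h$, the function $\theta\mapsto\log\kappa(u)(e^{\theta\langle h,\cdot\rangle})$ is finite and smooth. Its derivative equals $\langle h,D_r(u+\theta rCh)\rangle$ at rational $\theta$, and hence at all $\theta$. This proves (6) for these $u$ and $h$.

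Consider any probability measure on $H$ that satisfies (6) at $(r,u)$ for all $h\in H_0$. Taking $h$ to be a multiple of $v_j$ shows that its mean is $D_r(u)$ and that $\operatorname{Var}(x_j)\le L_rr\lambda_j$. If $(r_k,u_k)\to(r,u)$ with $r>0$, the corresponding measures have convergent means and variances dominated by a summable sequence. They are therefore tight.

The bound (6) at $2h$ makes $e^{\langle h,\cdot\rangle}$ uniformly integrable. Thus every limit point satisfies (6) at $(r,u)$ for $h\in H_0$, and this determines it. The argument first defines $\kappa_r(u)$ for all $u$, and then proves joint continuity. The same uniform integrability extends (6) to all $h\in H$, and (13) to all $u$ and $h$. Uniqueness follows from full support.

Finally, let $\Sigma$ be the covariance of $\kappa_r(u)$. By (13),
$$\langle e,\Sigma h\rangle=\frac d{d\theta}\Big|_{\theta=0}\langle e,D_r(u+\theta rCh)\rangle .$$
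Hence $\|\Sigma h\|\le L_rr\|Ch\|$, that is, $\Sigma^2\le(L_rrC)^2$. The Löwner–Heinz inequality gives $\Sigma\le L_rrC$. ∎

### B.2 Proof of Theorem 1

Put $R=e^T-1$, $r=R-\tau=e^{T-t}-1$ and $V_\tau=\sqrt{1+r}\,Z_t$. By (5), this deterministic change of variables turns (3) into
$$dV_\tau=\frac{D^\nu_r(V_\tau)-V_\tau}{r}\,d\tau+d\bar W_\tau,\qquad0\le\tau<R,\tag{14}$$
where $\bar W$ is a Wiener process with covariance $C$.

*Existence.* Fix $u$ and draw $X\sim\kappa_R^\nu(u)$. Let $V$ be a Brownian bridge with covariance $C$ from $u$ to $X$ on $[0,R]$. For bounded continuous $g,\varphi$, we claim that
$$\mathbb E[g(X)\varphi(V_\tau)]=\mathbb E[\kappa_r^\nu(V_\tau)(g)\,\varphi(V_\tau)].$$
For almost every $u$, the pair $(X,V_\tau)$ has the law of $(X_0,U_r)$ given $Y=y$ and $U_R=u$. The claim then follows from the Markov property of the forward process. Both sides are continuous in $u$, so it holds for every $u$.

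Given $V_\tau$, the path on $[0,\tau]$ is a bridge independent of $X$. Hence $\mathbb E[X\mid V_s,\ s\le\tau]=D_r^\nu(V_\tau)$. In the filtration enlarged by $X$, the bridge has drift $(X-V_\tau)/r$. Projecting this drift onto the filtration of $V$ shows that the process $\bar W$ defined by (14) is a continuous martingale with covariation $\tau C$. By Lévy's theorem it is a Wiener process.

Thus $V$ is a weak solution, and $V_\tau\to X$ as $\tau\to R$. A random initial condition is handled by first drawing $u$.

*Estimates in the Cameron–Martin norm.* The function $q(r,u)=\sup f/\kappa_r(u)(f)$ is continuous, and $\kappa^\nu_r(u)\le q\,\kappa_r(u)$. By Lemma 1,
$$\int\langle e,x-D_r(u)\rangle^2\,\kappa_r^\nu(u)(dx)\le qL_rr\|C^{1/2}e\|^2 .$$
So the covariance of $\kappa^\nu_r(u)$ satisfies $\Sigma^\nu\le qL_rrC$, and
$$|D_r^\nu(u)-D_r(u)|_C^2\le qL_rr.\tag{15}$$
Identity (13) also holds for $\kappa^\nu_r$. With $\Sigma^\nu$ and $q$ evaluated at $u+\theta rCh$, it gives
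$$\Big|\frac d{d\theta}\langle e,D^\nu_r(u+\theta rCh)\rangle\Big|=|\langle e,\Sigma^\nu h\rangle|\le qL_r\|C^{1/2}e\|\,|rCh|_C .$$
Consequently
$$|D_r^\nu(u+w)-D_r^\nu(u)|_C\le L_r\,|w|_C\max_{0\le\theta\le1}q(r,u+\theta w).\tag{16}$$
This holds first for $w\in C(H)$. By density and lower semicontinuity, it holds whenever $|w|_C<\infty$. The same estimate holds for $D_r$ with $q=1$.

*Uniqueness.* Let $V,V'$ be continuous solutions with the same noise and initial value. Work on a compact subinterval $[0,\tau_0]$ of $[0,R)$, with constants depending on the paths. The difference $d=V-V'$ solves
$$d_\tau=\int_0^\tau\frac{D_{R-s}(V'_s+d_s)-D_{R-s}(V'_s)-d_s+p_s}{R-s}\,ds,$$
where
$$p_s=(D^\nu_{R-s}-D_{R-s})(V_s)-(D^\nu_{R-s}-D_{R-s})(V'_s).$$
By (15), $|p_s|_C$ is bounded.

Regard $p$ and $V'$ as given. The equation is then Lipschitz in $H$, so its Picard iterates $d^k$, started from $d^0=0$, converge uniformly to $d$. By (16) for $D_r$,
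$$|d^{k+1}_\tau|_C\le c\int_0^\tau(1+|d^k_s|_C)\,ds.$$
Induction gives $|d^k_\tau|_C\le e^{c\tau}-1$. Lower semicontinuity gives the same bound for $d$.

The segments joining $V'_s$ to $V_s$ lie in a compact set, so $q$ is bounded along them. We can now apply (16) to (14) and obtain $|d_\tau|_C\le c\int_0^\tau|d_s|_C\,ds$. Hence $d=0$. The Yamada–Watanabe theorem completes the proof. ∎

## Appendix C. Proofs of Section 4

### C.1 Proof of Proposition 1

Assume 1. The conditional covariance $rM_rC$ lies between $0$ and $K$, so $M_rCh\to0$ for every $h$. Since $C(H)$ is dense and the $M_r$ are uniformly bounded for $r\ge1$, we get $M_r\to0$ strongly.

Let $X\sim\nu$ and $\xi'\sim\mathcal N(0,C)$ be independent. Compare (9) at $X+\sqrt r\xi$ and at $\xi'+\sqrt r\xi$. By dominated convergence,
$$W_2(Q_T,\nu)^2\le\mathbb E\|M_r(\xi'-X)\|^2\to0.$$
This proves 2, which implies 3.

Assume 3, and let $r_k\to\infty$. A tight sequence of real Gaussian laws has bounded means. So $\sup_k|\langle h,M_{r_k}m\rangle|<\infty$ for all $h$ and $m$. The uniform boundedness principle gives $\sup_k\|M_{r_k}\|<\infty$. Together with local boundedness, this proves 1. ∎

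### C.2 Proof of Proposition 2

Let $\gamma^2=\sup_j\lambda_j/\lambda_{j+1}$. For $k\ge2$, choose $t_k$ with $\ell(t_k)\ge\gamma k$, and set $\rho_k=\gamma ke^{t_k}$. Then choose disjoint pairs of indices $1<i_k<j_k$ such that
$$\rho_k\lambda_{i_k}\le2^{-k},\qquad k\le N_k:=\sqrt{\lambda_{i_k}/\lambda_{j_k}}\le\gamma k .$$
On the plane spanned by $v_{i_k}$ and $v_{j_k}$, let
$$K=\rho_kC^{1/2}\Gamma C^{1/2},\qquad\Gamma=\begin{pmatrix}2&1\\1&2\end{pmatrix}\ge I.$$
On all other modes let $K=C$. Then $K$ is trace class.

On the $k$-th plane,
$$I-M_r=C^{1/2}\,r(\rho_k\Gamma+r)^{-1}C^{-1/2}.$$
By (5), the linear part of the score is $-(1+r)(I-M_r)/r$. Its norm on this plane is at most $N_ke^t/(\rho_k+r)$. This is at most $1$ for $t\le t_k$, and at most $N_k\le\ell(t)$ for $t\ge t_k$. On the other modes the linear part is $-I$.

So the score is $\ell(t)$-Lipschitz. The operators $M_r$ are locally bounded with continuous blocks, and hence strongly continuous. The score vanishes at the mean of $X_t$, so the left side of (4) is at most $\ell(T)^2\operatorname{Tr}(K+C)$.

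At $r=\rho_k$, the $(i_k,j_k)$ entry of $M_r$ is $N_k/8$. By the uniform boundedness principle, some $m\in H$ satisfies $\sup_k\|M_{\rho_k}m\|=\infty$.

Take the prior $\mathcal N(m,K+\lambda_1v_1\otimes v_1)$ and the observation $Y=\langle X_0,v_1\rangle+B$, with $B\sim\mathcal N(0,2\lambda_1)$. The posterior is $\mathcal N(m^y,K)$, with $m^y-m\in\mathbb Rv_1$. The means $m^y-M_{\rho_k}m^y$ are unbounded, so the corresponding Gaussian laws $Q_T$ are not tight. ∎

## Appendix D. Proofs of Section 5

### D.1 Proof of Lemma 2

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Constants $c$ are uniform in $g\in\mathcal G$ and $r\ge1$. Let $X\sim\mu$ and $U_r=X+\bar W_r$. Set
$$\varphi_r=F_r-\mu(g),\qquad\sigma(r)=\|\varphi_r(U_r)\|_2,\qquad\omega(r)=\big\|\mathbb E[\varphi_r(U_r)\mid X]\big\|_2 .$$
Since $F_r(U_r)=\mathbb E[g(X)\mid U_r]$ is a reverse martingale, $\sigma$ is bounded and nonincreasing. Also $\|F_r(U_r)\|_8\le c$.

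*Step 1: doubling the noise.* The martingale property gives
$$\sigma(2r)^2=\operatorname{Cov}\big(\varphi_{2r}(U_{2r}),\varphi_r(U_r)\big).$$
Split this covariance by conditioning on $X$. The covariance of the conditional means is at most $\sigma(2r)\omega(r)$. The normalized noises $\bar W_r/\sqrt r$ and $\bar W_{2r}/\sqrt{2r}$ have correlation $2^{-1/2}$. By the Gebelein and Cauchy–Schwarz inequalities, the mean conditional covariance is at most $2^{-1/2}\sigma(2r)\sigma(r)$. Therefore
$$\sigma(2r)\le2^{-1/2}\sigma(r)+\omega(r).\tag{17}$$

*Step 2: removing the rough part of $X$.* Fix $r$ and write $U_r=X+\sqrt r\xi$. Let $\eta\in(0,1]$, and let $w$ be the point of $\mathbb B_{\eta\sqrt r}$ nearest to $X$. Put $\tilde U=w+\sqrt r\xi$ and $\Delta_r=\Delta(\eta\sqrt r)$.

We have $\|X-w\|\le\|X\|$. So (11) and Hölder's inequality with exponents $4,8,8$ give
$$\|\varphi_r(U_r)-\varphi_r(\tilde U)\|_2\le b\,\Delta_r\,\big\|e^{a\|X\|/8}\big\|_8\,\big\|1+|F_r(U_r)|\big\|_8\le c\Delta_r.\tag{18}$$

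*Step 3: absorbing the smooth part into the noise.* Given $X$, the law of $\tilde U$ is that of $\sqrt r\xi$ reweighted by a Cameron–Martin density $\varrho$ with $\theta\le\eta$. Thus $\mathbb E[\varrho^{-2}\mid X]\le e^3$, and
$$\mathbb E[(\varrho-1)^4\mid X]=e^{6\theta^2}-4e^{3\theta^2}+6e^{\theta^2}-3\le(c_0\eta)^4$$
for an absolute constant $c_0$.

Let $s(r)=\|\varphi_r(\sqrt r\xi)\|_{4/3}$. By Hölder's inequality and (18),
$$s(r)\le\|\varphi_r(\sqrt r\xi)\varrho^{1/2}\|_2\,\|\varrho^{-1/2}\|_4\le3\|\varphi_r(\tilde U)\|_2\le3\sigma(r)+c\Delta_r.\tag{19}$$
Moreover,
$$\big|\mathbb E[\varphi_r(\tilde U)\mid X]-\mathbb E\varphi_r(\sqrt r\xi)\big|=\big|\mathbb E[\varphi_r(\sqrt r\xi)(\varrho-1)\mid X]\big|\le c_0\eta\,s(r).$$
The quantity $\omega(r)$ is a standard deviation, so it is at most the $L^2$ distance from $\mathbb E[\varphi_r(U_r)\mid X]$ to any constant. With (18) and (19), this gives
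$$\omega(r)\le c\Delta_r+c_0\eta\,s(r)\le3c_0\eta\,\sigma(r)+c\Delta_r.$$

*Step 4: iteration.* Inserting the last bound in (17), we obtain
$$\sigma(2r)\le\gamma\,\sigma(r)+c\Delta_r,\qquad\gamma=2^{-1/2}+3c_0\eta .$$
Choose $\eta$ so that $\gamma<1$. Under (10), choose it so that $\gamma<2^{-\beta/2}$, which is possible because $\beta<1$. Then
$$\sigma(2^n)\le\gamma^n\sigma(1)+c\sum_{i<n}\gamma^{n-1-i}\Delta_{2^i}.$$
Since $\sigma$ is monotone, $\sigma(r)\to0$. Under (10), $\sigma(r)=O(r^{-\beta/2})$. By (19), both statements also hold for $s(r)$, and $s$ is bounded.

*Step 5: the initial law.* We have $\sqrt{1+r}-\sqrt r\le r^{-1/2}$. Apply (11) at $u=\sqrt r\xi$. Hölder's inequality and Fernique's theorem give
$$\mathbb E|\varphi_r(\sqrt{1+r}\,\xi)|\le s(r)+c\,r^{-1/2}\big(1+|\mu(g)|+s(r)\big).$$
This proves the lemma. ∎

### D.2 Proof of Theorem 2

Let $r=e^T-1\ge1$. Define the random measure $\hat\kappa_r=\kappa_r(\sqrt{1+r}\,\xi)$ and its mean $Q_T^0=\mathbb E\hat\kappa_r$.

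*Part 1.* Put $F^h_r(u)=\kappa_r(u)(e^{\langle h,\cdot\rangle})$. By (6) and Assumption 2,
$$|\log F_r^h(u)-\log F_r^h(u')|\le L\|h\|\,\|u-u'\|.\tag{20}$$
Let $h_0=a/(8(1+L))$. The functions $e^{\langle h,\cdot\rangle}$ with $\|h\|\le h_0$ are bounded in $L^8(\mu)$. By (20) and the inequality $e^x-1\le xe^x$, they satisfy (11). Lemma 2 shows that the Laplace transform of $\hat\kappa_r$ converges to that of $\mu$ in $L^1$, uniformly on this ball.

Fix a finite-dimensional subspace of $H$. Every sequence $r_k\to\infty$ has a subsequence along which the Laplace transforms converge almost surely on a countable dense subset of the ball of radius $h_0$ in this subspace. By convexity, they converge on the open ball. The continuity theorem for Laplace transforms gives almost sure weak convergence of the corresponding marginals. Hence
$$\mathbb E|\hat\kappa_r(g)-\mu(g)|\to0\tag{21}$$
for every bounded continuous function $g$ of finitely many linear functionals. When $f=1$, we have $Q_T=Q_T^0$, so the marginals converge.

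For $g=\langle h,\cdot\rangle$ with $\|h\|\le1$, the function $F_r=\langle h,D_r\rangle$ is $L$-Lipschitz. Lemma 2 gives the claims about $E_1$.

For higher moments, fix $\|h\|\le1$ and let
$$G(z)=\int e^{zh_0\langle h,x\rangle}\,d(Q^0_T-\mu)(x).$$
This function is analytic in the unit disc and bounded there, uniformly in $h$ and $r$. On $[-1,1]$, it satisfies $|G|\le\varepsilon(r)$. Its Taylor polynomial of degree $n\ge k$ is therefore bounded by $\varepsilon(r)+c2^{-n}$ on $[-\frac12,\frac12]$. Applying Markov's inequality $k$ times gives
$$h_0^kE_k(T)\le(2n^2)^k\big(\varepsilon(r)+c2^{-n}\big).$$
Letting $T\to\infty$ and then $n\to\infty$ proves convergence. Under (10), take $n=\lceil T\rceil+k$.

*Tightness under (T2).* All 1-Lipschitz functions bounded by 1 satisfy (11). Lemma 2 gives $d_{BL}(Q^0_T,\mu)\to0$. So $Q^0_T$ is tight along every sequence $T\to\infty$.

*Tightness under (T1).* Replacing $K$ by $K+C$, we may assume that its eigenvalues satisfy $k_1\ge k_2\ge\dots>0$. For $n=1,2,4,\dots$, let $\Pi_n$ be the projection onto the eigenvectors of $K$ with indices in $[n,2n)$.

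For $z\in H$, the vector $w=nC(I+nC)^{-1}z$ satisfies
$$\|z-w\|^2+\frac{|w|_C^2}{n}=\sum_j\frac{z_j^2}{1+n\lambda_j}=:J_n(z).$$
Let $P^v=\mathbb E\kappa_r(v+\sqrt r\xi)$. Then $Q_T^0=\mathbb EP^{\xi'}$ for an independent $\xi'\sim\mathcal N(0,C)$.

Fix $v,x\in H$ and take $z=v-x$. We use (20), the Cameron–Martin formula, the Cauchy–Schwarz inequality and $(F^h_r)^2\le F_r^{2h}$. They give
$$\log P^v(e^{\langle h,\cdot\rangle})\le L\|h\|\,\|z-w\|+\frac{|w|_C^2}{2r}+\frac12\log\mathbb EF_r^{2h}(x+\sqrt r\xi).$$
Average over $x\sim\mu$, and put $\delta_n(v)^2=\int J_n(v-x)\,d\mu(x)$. By Jensen's inequality, (T1) and $r\ge1$,
$$\log P^v(e^{\langle h,\cdot\rangle})\le L\delta_n\|h\|+\tfrac12n\delta_n^2+\tfrac12\log c+\langle Kh,h\rangle .$$

The unit sphere of the range of $\Pi_n$ has a $\frac12$-net with at most $5^n$ points. On this range, $\langle Kh,h\rangle\le k_n\|h\|^2$. Chernoff's bound and a union bound yield, for $s\ge0$,
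$$P^v\big(\|\Pi_nx\|\ge2L\delta_n+2s\big)\le\sqrt c\,5^n\exp\Big(\frac{n\delta_n^2}2-\frac{s^2}{4k_n}\Big).$$
Integrate this tail and use $nk_n\le\operatorname{Tr}K$. We obtain $P^v(\|\Pi_nx\|^2)\le c'(\delta_n(v)^2+nk_n)$. Averaging over $v\sim\mathcal N(0,C)$ gives
$$Q_T^0(\|\Pi_nx\|^2)\le c'\Big(\sum_j\frac{\mu(x_j^2)+\lambda_j}{1+n\lambda_j}+nk_n\Big).\tag{22}$$

The right side does not depend on $T$. It is summable over dyadic $n$ by (T1), because
$$\sum_{i\ge0}2^ik_{2^i}\le2\operatorname{Tr}K,\qquad\sum_{i\ge0}\frac1{1+2^i\lambda}\le c''\log(2+1/\lambda).$$
Hence $(Q_T^0)$ is tight. By part 1 applied to $\mu$, it converges weakly to $\mu$, and the second moment of each block converges. Dominated convergence in (22) gives $Q^0_T(\|x\|^2)\to\mu(\|x\|^2)$. Therefore $W_2(Q_T^0,\mu)\to0$.

*Parts 2 and 3.* Let $g$ be bounded and continuous on $H$. Its compositions with the projections onto $v_1,\dots,v_n$ converge to $g$ uniformly on compact sets. By tightness, (21) therefore extends to $g$.

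Suppose that $|g|\le1$, and put $\tilde g=f\,(g-\nu(g))$. Then $\mu(f)=1$, $\mu(\tilde g)=0$ and $|\hat\kappa_r(\tilde g)|\le2\hat\kappa_r(f)$. By (7),
$$|Q_T(g)-\nu(g)|=\Big|\mathbb E\,\frac{\hat\kappa_r(\tilde g)}{\hat\kappa_r(f)}\Big|\le\mathbb E|\hat\kappa_r(\tilde g)|+2\,\mathbb E|\hat\kappa_r(f)-1|.\tag{23}$$
The right side tends to zero by (21), which proves weak convergence.

If $\inf f>0$, then $Q_T\le(\sup f/\inf f)\,Q_T^0$. Uniform integrability of $\|x\|^2$ thus passes from $Q^0_T$ to $Q_T$. Consequently
$$W_2(Q^0_T,\mu)\to0\quad\Longrightarrow\quad W_2(Q_T,\nu)\to0.\tag{24}$$
This completes part 2.

In part 3, the functions $f$ and $\tilde g$ are bounded and Lipschitz, uniformly over 1-Lipschitz $g$ with $|g|\le1$. By (T2) and Lemma 2, the right side of (23) is $O(r^{-\beta/2})$. ∎

### D.3 Proof of Proposition 3

Choose indices with $\lambda_{j_{n+1}}\le\lambda_{j_n}/2$ and $\lambda_{j_1}\le1$. Set
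$$\delta_n=\lambda_{j_n}^{\beta/(2+2\beta)},\qquad r_n=\delta_n^2/\lambda_{j_n}=\delta_n^{-2/\beta}.$$
Let $\mu$ be the law of $\sum_n\delta_n\zeta_nv_{j_n}$, where the $\zeta_n$ are independent and uniform on $[0,1]$. Case 1 of Proposition 5 gives Assumptions 1 and 2 and (T2).

The sequence $\delta_n$ decreases at least geometrically. So the sum of the first $n$ terms has Cameron–Martin norm at most $c\,\delta_n^{-1/\beta}$, and the remainder has norm at most $c\,\delta_{n+1}$. Taking the largest $n$ with $c\,\delta_n^{-1/\beta}\le\rho$ proves (10) for large $\rho$. For small $\rho$, it follows from the boundedness of $\Delta$.

Let $N$ be standard normal, and let $d(u)=\mathbb E[\zeta_1\mid\zeta_1+N=u]$. This function is bounded, continuous and strictly increasing, and it satisfies $d(1-u)=1-d(u)$. Hence
$$\mathbb E\,d(N)<\mathbb E\,d(N+\tfrac12)=\tfrac12.$$
At $T_n=\log(1+r_n)$, formula (7) gives
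$$\nu(x_{j_n})-Q_{T_n}(x_{j_n})=\delta_n\Big(\tfrac12-\mathbb E\,d\big(\sqrt{1+1/r_n}\,N\big)\Big)\ge c\,r_n^{-\beta/2}$$
for some $c>0$ and all large $n$. Under both laws $x_{j_n}\in[0,1]$, so this is also a lower bound for $d_{BL}$. ∎

### D.4 Proof of Proposition 4

The errors $e_k(t,x)=\|s_k(t,x)-S(t,x,y)\|$ are Lipschitz in $x$, with a common constant $\Lambda$ for $t\in[\delta,T]$. Fix a realization $z_t=Z_{T-t}$ and a number $\eta>0$.

The function $t\mapsto\mathbb P(\|X_t-z_t\|<\eta\mid Y=y)$ is positive by full support, and lower semicontinuous by Fatou's lemma. It therefore has a minimum $p>0$ on $[\delta,T]$. It follows that
$$e_k(t,z_t)\le\Lambda\eta+p^{-1/2}\,\mathbb E[e_k(t,X_t)^2\mid Y=y]^{1/2}.$$
Integrate in $t$, let $k\to\infty$, and then let $\eta\to0$. This gives $\int_\delta^Te_k(t,z_t)\,dt\to0$. Grönwall's lemma on the fixed interval $[0,T-\delta]$ concludes the proof. ∎

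## Appendix E. Proofs of Section 6

*Proposition 5, case 1.* A version of the conditional law is the product of the measures
$$\kappa_r^j(u_j)\propto e^{-(x-u_j)^2/(2r\lambda_j)}\psi_j(x)\pi_j(dx).$$
The log-density of $\kappa_r^j(u'_j)$ with respect to $\kappa_r^j(u_j)$ has constant derivative $(u'_j-u_j)/(r\lambda_j)$. By (12),
$$W_2\big(\kappa_r^j(u_j),\kappa_r^j(u'_j)\big)\le b\,|u_j-u_j'|.\tag{25}$$
This is trivially true when $\pi_j$ is a point mass. Summing the squares shows that the product is a measure on $H$ for every $u$, and that it is $b$-Lipschitz in $W_2$. Thus $L_r\le b$ for all $r$, and (T2) holds.

Each coordinate of $D_r(u)$ is continuous in $r$. For $X\sim\mu$, it is bounded in absolute value by
$$\mathbb E|X_j|+b\,\mathbb E|u_j-X_j-\sqrt r\xi_j|.$$
Locally in $r$, these bounds are dominated by a square summable sequence. So $D$ is jointly continuous.

Finally, compare the inputs $X+\sqrt r\xi$ and $\xi'+\sqrt r\xi$ in (25). This gives $Q_T^0(x_j^2)\le c\,(\mu(x_j^2)+\lambda_j)$. As in the argument after (22), we obtain $W_2(Q_T^0,\mu)\to0$, and (24) applies.

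*Proposition 5, case 2.* For $\mathcal N(m,C_\mu)$, the operator $M_r$ in (8) is diagonal with norm at most 1. The conditional covariance $\Sigma_r=rM_rC$ increases with $r$, is bounded by $C_\mu$, and has the same null space as $C_\mu$. Hence $A\Sigma_rA^*+C_B$ is invertible and increases with $r$.

Condition first on $U_r$ and then on $Y$. The Gaussian conditioning formula shows that the covariance of $\mu$ satisfies (8) with
$$M_r'=\big(I-\Sigma_rA^*(A\Sigma_rA^*+C_B)^{-1}A\big)M_r .$$
These operators are strongly continuous in $r$. They are uniformly bounded on $[r_0,\infty)$ for each $r_0>0$. Assumptions 1 and 2 and (T2) now follow from (9). The $W_2$ convergence follows from Proposition 1 and (24). ∎
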